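# Generating the Models of First Order Clause Sets by Self-Stabilizing Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hölldobler, Kalinke and Störr showed that the semantics of an acyclic logic program with an injective level mapping can be approximated by 3-layered recurrent networks, with a new network for each degree of accuracy. For every satisfiable finite set of first order clauses we construct one 3-layered recurrent network with rational weights whose output converges to a Herbrand model from every initial state. Every Herbrand model occurs as a limit, and for a definite program the zero state leads to the least model. The network tolerates permanent adversarial noise: if the noise is at most $2^{-cN}$, then from time $2^{cN}$ on the output satisfies all ground clauses over the first $N$ atoms. This holds even if no model is computable. Conversely, every class of interpretations that a network maintains under vanishing noise is defined by a finite clause set with auxiliary predicates. The single interpretations that can be maintained are exactly those defined by acyclic programs with injective level mappings.

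**Keywords:** Recurrent Neural Networks, Logic Programs, Model Generation, Self-Stabilization, Noise.

## 1. Introduction

Logic describes infinitely many structured objects by finitely many rules. Neural networks can recover from disturbances and lose accuracy gradually when their components are imprecise. Connectionist model generation aims at a finite device with both abilities.

For propositional logic the connection is well understood. Pinkas [19] showed that the models of a formula are the global minima of a symmetric network, and that every such network can be translated back into a formula. Hölldobler and Kalinke [14] computed the meaning function $T_{\mathcal P}$ of a propositional program by a 3-layered network of threshold units, and iterated it by recurrent connections.

The first order case was opened by Hölldobler, Kalinke and Störr [15]. They encoded an infinite interpretation by one real number. For an acyclic program with an injective level mapping and a given accuracy, they proved that some recurrent network approximates the fixed point of $T_{\mathcal P}$. They named fault tolerance and graceful degradation as properties to be preserved, and asked whether their conditions on the program are necessary. The approximation of $T_{\mathcal P}$ was later extended to all continuous meaning functions [12] and made constructive for covered programs [6]. A first order counterpart of Pinkas' correspondence and the extraction of first order rules from networks are among the challenges listed in [5].

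In these first order results the network depends on the accuracy. If only the fixed point is of interest, this is a weak requirement, since a network with a suitable constant output meets it. Networks that are fixed once and for all can simulate Turing machines [20] and converge to any continuous function [1]. These constructions, however, use exact arithmetic and a prescribed initial state.

Noise of a fixed size reduces a network to the power of a finite automaton [18]. If the noise may be arbitrarily small, then reachability in piecewise affine systems is co-recursively enumerable [4], and the precision needed for a computation corresponds to its space complexity [8]. The simulations in [4, 8] carry out one computation from a given state. Recovery from an arbitrary state is known as self-stabilization [11]. It has been achieved for Turing computations by distributed systems in which the number of processors grows with the memory used [2].

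Several questions remain. Can one finite network generate a first order model to unlimited accuracy? Can it do so from every state, and keep its output correct forever under noise of unknown size? Can it handle arbitrary clauses, which may have uncountably many models and no computable one? Which classes of interpretations can be generated in this way?

We answer the first three questions positively (Theorem 2) and settle the fourth by exact characterizations (Theorems 3 and 4). To our knowledge these results are new. We use the encoding of interpretations from [15] and of stacks from [20]. We also use Hooper's idea [16] of interrupting every long operation by fresh copies of the whole computation, which was applied to saturated linear systems in [9] and developed further in [10]. Hooper's idea ensures that correct computations take place. It does not prevent the corrupted computations around them from overwriting the output. Our main task is to prevent this, in a setting where even a correct computation may have to revise the leading digits of the output arbitrarily late.

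Section 2 fixes notation. Section 3 represents classes of models by closed sets, and Section 4 implements stack machines by noisy networks. Section 5 presents a recursion that works from every configuration, and Section 6 uses it to drive the output into a given closed set. We obtain model generation in Section 7 and the converse results in Section 8. Section 9 discusses the results. All proofs are given in the appendix.

## 2. Preliminaries

### 2.1. Clauses and Logic Programs

We follow the terminology of [17]. Alphabets are finite, and the Herbrand base is assumed to be infinite. Let $A_1,A_2,\dots$ list the ground atoms by length, and lexicographically within each length. We identify an interpretation $I$ with the set $\{i\mid A_i\in I\}$ and with its characteristic sequence.

A program is *covered* if every variable of a clause occurs in its head. It is *acyclic* with respect to a mapping from ground atoms to positive integers, called a *level mapping*, if the head of each ground instance has a higher level than all atoms in the body. A program that is acyclic with respect to an injective level mapping is covered, and its meaning function $T_{\mathcal P}$ has a unique fixed point $M_{\mathcal P}$ [15, Sections 3 and 7].

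We treat two kinds of problems together.

- The *constraints* of a finite set $\Phi$ of arbitrary clauses are its ground instances. Its *solutions* are its Herbrand models.
- The *constraints* of a finite covered program $\mathcal P$ state that each ground atom $A$ is equivalent to the finite disjunction of the bodies of the ground instances with head $A$. Its *solutions* are the fixed points of $T_{\mathcal P}$.

A string $\alpha\in\{0,1\}^n$ is *admissible* if it satisfies all constraints whose atoms are among $A_1,\dots,A_n$.

### 2.2. Networks and Noise

Distances are taken in the maximum norm. The *threshold* function is given by $\theta(s)=1$ for $s\ge0$ and $\theta(s)=0$ otherwise. The *ramp* function is $\sigma(s)=\min(1,\max(0,s))$.

**Definition 1.** A *network* with $k\ge0$ external inputs consists of rational matrices $U,V,W$, rational vectors $b,b'$, and a map $\phi$ that applies either $\theta$ or $\sigma$ to each coordinate. An *$\varepsilon$-run* on the input $a\in[0,1]^k$ is a sequence of states $x_t\in\mathbb R^d$, with $x_0$ arbitrary, such that

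$$x_{t+1}=V\phi(Wx_t+Ua+b+\xi_t)+b'+\eta_t,\qquad \|\xi_t\|,\|\eta_t\|\le\varepsilon .$$

Its *output* $y_t$ is the first coordinate of $x_t$. A $0$-run is called *exact*.

Thus there is one hidden layer, and a linear output layer is fed back to the input layer. Every unit may be disturbed at every step by an adversary. The states are bounded from time 1 on, so small errors in the weights and inputs are a special case of this noise. Since $x_0$ is arbitrary, a statement about all runs also describes recovery from a fault that destroys the entire state.

## 3. Mapping Models to Closed Sets of Real Numbers

As in [15], a set $X$ of positive integers has the code $R(X)=\sum_{i\in X}4^{-i}$. For real $y$, we let $R^{-1}(y)$ be the set whose code is nearest to $y$, taking the lower code in a tie.

Put $e_n=4^{-n}$. The *grid numbers* of level $n$ are $0,e_n,\dots,1-e_n$. A *box* of level $n$ is a product of intervals $[g,g+e_n]$ with grid numbers $g$. For $\alpha\in\{0,1\}^n$ let $J_\alpha=[R(\alpha),R(\alpha)+e_n]$.

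**Definition 2.** A *presentation* of a set $S\subseteq[0,1]^{k+1}$ is a sequence $[0,1]^{k+1}=K_0\supseteq K_1\supseteq\cdots$ with intersection $S$, where $K_n$ is the union of a set of boxes of level $n$ that is decidable in space $O(n)$, uniformly in $n$. For a fixed input $a\in[0,1]^k$ we write

$$S_a=\{w\mid(a,w)\in S\},\qquad d_n(w)=\operatorname{dist}((a,w),K_n).$$

Observe that $d_n\le d_{n+1}$. A set is *effectively closed* if its complement is the union of a recursively enumerable family of products of open rational intervals.

**Proposition 1.**

*(a) If $\alpha\in\{0,1\}^{N+2}$ and $y$ is within $e_{N+2}$ of $J_\alpha$, then $R^{-1}(y)$ agrees with $\alpha$ in the first $N$ places.*

*(b) For a finite clause set or covered program, the sets $K_n=\bigcup\{J_\alpha\mid\alpha\in\{0,1\}^n\text{ admissible}\}$ present the set of codes of its solutions.*

*(c) Every effectively closed subset of $[0,1]^{k+1}$ has a presentation.*

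## 4. Mapping Stack Machines to Networks

A *register machine* has control states $0,\dots,Q-1$ and a vector $r$ of real registers. Each state $q$ has an update $g_q(a,r)$ and a test $h_q(a,r)$, both affine with rational coefficients, and two successors $q^+$ and $q^-$.

A *$\delta$-run* starts in any control state with all registers in $[-\delta,1+\delta]$. A step replaces $r$ by a vector within $\delta$ of $\sigma(g_q(a,r))$. The next state is $q^+$ if $h_q(a,r)\ge\delta$, it is $q^-$ if $h_q(a,r)<-\delta$, and it is either of them otherwise.

**Proposition 2.** *For each register machine one can construct a network with states $(r,u)$ and a constant $C$ with the following properties. For $\varepsilon\le1/C$, each $\varepsilon$-run becomes a $C\varepsilon$-run of the machine if its first two states are omitted and $u$ is rounded to an integer. If $q$ is a control state and all entries of $r$ lie in $[0,1]$, the exact run from $(r,q)$ is the exact run of the machine.*

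A stack of bits $b_1b_2\cdots$, read from the top, is stored as $s=\sum_i3b_i4^{-i}$. To push $b$ we set $s:=\sigma((s+3b)/4)$. To pop we obtain $b$ from the test $s\ge1/2$ and set $s:=\sigma(4s-3b)$. To *clear* the stack we set $s:=0$. A larger alphabet is handled by several bit stacks that move together, with every bit pattern read as some symbol. A pop therefore always returns a symbol, whatever the registers contain.

**Definition 3.** A *$D$-window* is a segment of a run with at most $2^D$ steps in which the height of each stack, counted as pushes minus pops, stays in an interval of length $D$.

**Proposition 3.** *Let $D\ge1$ and $\rho=2\cdot8^D\delta\le1/8$. Consider a $D$-window of a $\delta$-run and a bit stack that is not cleared in it. A pop that matches a push of the window returns the bit that was pushed. If the top bits $b_1,\dots,b_n$ were pushed in the window, then the register is within $\rho$ of the interval $\sum_{i\le n}3b_i4^{-i}+[0,e_n]$.*

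Within a window, the noisy machine thus behaves like a perfect machine that was started with arbitrary infinite stacks.

## 5. Recursion from an Arbitrary Configuration

Consider a machine that checks and repairs the first $n$ digits of its output for $n=1,2,\dots$. It cannot stop at the largest reliable $n$, because it does not know the noise level. Beyond this point its stacks contain arbitrary data. It may then spend the rest of the run popping an infinite counter while the output drifts away. We need a machine that returns to every small $n$ within bounded time, whatever it is doing.

Our machine has two stacks $L_0,L_1$ that hold *cells* and the separator $\#$, a stack $B$ of pairs of cells, and a call stack for return addresses and local variables. The local variables have finite ranges. A parity bit $j$ in the control is flipped at every call and return, and we write $L=L_j$ and $L'=L_{1-j}$.

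The *word* on a stack is its longest top segment without $\#$. It may be infinite. The *size* of a call is the length of the word on the caller's $L'$, which is the callee's $L$.

```
procedure RUN
1  initialize the local variables
2  push # on L'
3  while two successive pops from L yield cells do
4      push this pair on B;  call RUN;  push a blank cell on L'
5  push # on L, and then the unpaired cell from line 3, if there is one
6  while a pop from L' yields a cell do
7      call RUN;  move the top pair of B back to L
8  if the clock has overflowed then return
9  perform at most one action;  go to 2
```

Line 3 stops popping as soon as it meets $\#$. Lines 2–7 form a *round*, in which lines 3–4 are the *ascent* and lines 6–7 the *descent*. On a word of length $n$, a round makes calls of sizes $0,1,\dots,\lfloor n/2\rfloor-1$, and then calls of the same sizes in reverse order.

Each cell holds a clock digit to a base $\beta\ge2$, a quaternary digit, and a work symbol. Line 1 sets a local flag and line 9 resets it. If the flag is set, the round sets the clock digits of the word to zero. Otherwise it increments the number formed by these digits as they are popped. The clock *overflows* if a carry remains. A call of size $n$ therefore has $\beta^n+1$ rounds.

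In a round the cells pass through the finite control once in each direction. Hence successive rounds can simulate a Turing machine whose tape consists of the other two fields of the word. We call this machine the *job*. It is initialized in the first round and idles after it halts. It may request *actions* in line 9, which are defined in Section 6 and do not change the four stacks introduced so far.

An *ideal run* is an execution of this program with perfect stacks. Its initial control state and infinite stack contents are arbitrary, as are the results of its actions. In particular, it may return to activations that were never called.

**Definition 4.** An *$N$-ladder* is an execution of line 2 followed by an ascent up to the return of its call of size $N$. It contains complete calls of sizes $0,1,\dots,N$ in this order, and no action outside these calls.

**Proposition 4.** *There is an integer $c_1$ such that the following holds for all ideal runs and all $N\ge1$.*

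*(a) A call of finite size $n$ returns within a $c_1(n+1)$-window. It leaves the four stacks unchanged, except for the contents of its $n$ cells.*

*(b) Some initial $c_1N$-window contains an $N$-ladder.*

*(c) If the run begins with an $N$-ladder, then some initial $c_1N$-window contains it and a later $N$-ladder. Every action between the two ladders lies in a call of size at most $2N+1$ that starts and ends between them, except possibly for one action immediately before the second ladder.*

## 6. Repairing the Output

Fix a presentation $(K_n)$. We add the output register $y$ and a register $z$ for proposed outputs. Each activation also has a *permission bit*, which is set to 1 in line 1. During a subcall this bit is saved on a separate bit stack $E$ that moves together with the call stack.

Let $s$ and $s'$ be the registers that hold the low and high bits of the quaternary digits on $L$, and put $v=(s+2s')/3$. If the word spells a grid number $g$ of level $n$, with the leading digit on top, then $v\in[g,g+e_n]$ up to noise. There are three kinds of actions.

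- A *comparison* tests $w\ge v$, where $w$ is one of $a_1,\dots,a_k,y,z$.
- A *proposal* sets $z:=\sigma(v)$ or $z:=0$.
- A *commit* does nothing if the permission bit is 0. Otherwise it is *effective*: it sets $y:=\sigma(z)$, sets the permission bit to 0, and clears $E$.

A call of size 0 performs no action. The job of a call of size $n\ge1$ is as follows.

**(J1)** For each $w$ among $a_1,\dots,a_k,y,z$, spell all grid numbers of level $n$ in turn and compare $w$ with $v$. Let $g$ be the largest one with a positive answer, or $0$ if there is none, and put $\hat w=g+e_n$. *Reject* $w\in\{y,z\}$ if $\operatorname{dist}((\hat a,\hat w),K_n)>7e_n$, and *accept* it otherwise.

**(J2)** If $y$ or $z$ is rejected, find the least grid number $g$ with $\operatorname{dist}((\hat a,g),K_n)\le2e_n$, halting if there is none. Spell $g$. Propose $z:=\sigma(v)$ if $g>0$, and $z:=0$ if $g=0$.

**(J3)** If $y$ is rejected, commit.

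The job needs space $O(n)$ and time $2^{O(n)}$. We choose the work alphabet and $\beta$ so large that it fits into $n$ cells and finishes before the clock overflows. We let $y$ be the first register, and we let control state 0 be at line 2 with permission bit 0.

The design has two safeguards. A corrupted activation may propose anything, but it cannot commit before another round has passed, and the small calls of this round repair the proposal. Clearing $E$ withdraws the permission of all pending activations, which makes exact runs converge.

**Theorem 1.** *Let $(K_n)$ present $S$. For the network obtained from this machine there is a constant $c$ such that the following holds for every input $a$ with $S_a\ne\emptyset$.*

*(i) For $N\ge1$ and $\varepsilon\le2^{-cN}$, every $\varepsilon$-run satisfies $d_N(y_t)\le4^{-N}$ for all $t\ge2^{cN}$.*

*(ii) The output of every exact run converges to an element of $S_a$.*

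*(iii) For $w\in S_a$, the exact run from $(w,0,\dots,0)$ has the constant output $w$. The output of the exact run from the zero state converges to $\min S_a$.*

## 7. Generating Herbrand Models

Combining Theorem 1 with Proposition 1 gives our main result.

**Theorem 2.** *From a finite clause set or a finite covered program one can construct a network without external inputs. If a solution exists, then there is a constant $c$ such that the following holds.*

*(i) For $N\ge1$, $\varepsilon\le2^{-cN}$ and $t\ge2^{cN}$, in every $\varepsilon$-run the interpretation $R^{-1}(y_t)$ satisfies all constraints over $A_1,\dots,A_N$.*

*(ii) For each $N$ there are $\varepsilon>0$ and $t_0$ such that, in every $\varepsilon$-run and at every time $t\ge t_0$, the interpretation $R^{-1}(y_t)$ agrees with some solution on $A_1,\dots,A_N$.*

*(iii) The output of every exact run converges to the code of a solution, and every solution occurs in this way.*

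*(iv) From the zero state the limit is the code of a minimal solution. If the clause set is a definite program, it is the code of the least Herbrand model.*

For an acyclic program with an injective level mapping, (ii) is the approximation of $M_{\mathcal P}$ established in [15, Theorem 4]. It is now achieved by one explicit network for all $N$, and under noise. Part (iv) applies to every definite program, including those with undecidable least models. By Skolemization, the theorem applies to every satisfiable sentence of first order logic without equality.

The noise bound in (i) is optimal up to the value of $c$. For example, the clause set $\{p(X)\}$ over $0$ and $s$ requires all atoms to be true, and an output error of $4^{-N}$ can falsify $A_N$.

The clauses can also be supplied as an input. Let $C_i$ be the ground clause that contains $A_j$ if the $j$-th ternary digit of $i$, counted from the right, is 1, and $\neg A_j$ if it is 2. Every nonempty, non-tautological ground clause occurs in this list. We encode a set $\Gamma$ of such clauses by $\sum_{C_i\in\Gamma}4^{-i}$.

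**Corollary 1.** *There are a single network with one external input and a constant $c$ with the following property. On the code of any satisfiable set $\Gamma$ of ground clauses, computable or not, the output of every exact run converges to the code of a model of $\Gamma$. In every $2^{-cN}$-run, from time $2^{cN}$ on, $R^{-1}(y_t)$ satisfies $\Gamma\cap\{C_1,\dots,C_N\}$.*

## 8. Mapping Networks back to Clause Sets

We now consider arbitrary networks without external inputs, and ask what their output can be in the long run.

**Definition 5.** A real number $w$ is *persistent* for a network $\mathcal N$ if, for every $\varepsilon>0$, some $\varepsilon$-run satisfies $|y_t-w|\le\varepsilon$ infinitely often. The set of persistent numbers is denoted by $\Omega(\mathcal N)$.

The next statement is proved by the discretization method of [4].

**Proposition 5.** *For every network, $\Omega(\mathcal N)$ is nonempty and effectively closed.*

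The network of Theorem 1 has $\Omega(\mathcal N)=S$. So the subsets of $[0,1]$ of the form $\Omega(\mathcal N)$ are exactly the nonempty effectively closed ones. This resembles Hochman's realization of effective systems by tilings and cellular automata [13], but here the state space has finite dimension.

To express this in logical terms we allow auxiliary predicates. The *trace* of an interpretation $I$ is the set $\{i\ge1\mid p(s^i(0))\in I\}$, where $p$ is a distinguished predicate.

**Theorem 3.** *For a nonempty class $\mathcal X$ of sets of positive integers the following are equivalent.*

*(a) $R(\mathcal X)=\Omega(\mathcal N)$ for some network $\mathcal N$.*

*(b) $R(\mathcal X)$ is effectively closed.*

*(c) $\mathcal X$ is the class of traces of the Herbrand models of a finite clause set.*

If the network is to single out one interpretation, we arrive at exactly the programs of [15]. The equivalence of (b) and (c) below is a variant of results of Apt and Bezem [3, 7].

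**Theorem 4.** *For a set $X$ of positive integers the following are equivalent.*

*(a) $\Omega(\mathcal N)=\{R(X)\}$ for some network $\mathcal N$.*

*(b) $X$ is decidable.*

*(c) $X$ is the trace of $M_{\mathcal P}$ for a finite program $\mathcal P$ that is acyclic with respect to an injective level mapping.*

*Moreover, let $f(n)\ge n$ be nondecreasing and space constructible. Then $X\cap\{1,\dots,n\}$ is computable in space $O(f(n))$ iff there are a network and an integer $c$ such that, for all $n$ and in every $2^{-cf(n)}$-run, $R^{-1}(y_t)$ agrees with $X$ on $\{1,\dots,n\}$ for all large $t$.*

This answers the necessity question of [15] for networks that are fixed and tolerate noise. By Theorem 2, the given program need not satisfy the two conditions. By Theorem 4, they describe the expressive power of such networks exactly. The proof also confirms the conjecture in [15, Section 4] that acyclicity with respect to an injective level mapping is undecidable.

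Two features of our networks may look like defects. They contain threshold units, and under noise their output may move from one model to another. Neither can be avoided.

**Proposition 6.**

*(a) Suppose that (i) and (iii) of Theorem 1 hold for a network with arbitrary real weights and continuous activation functions. Then $S_a$ is an interval. If the weights are rational and all hidden units are ramp units, then $S_a$ contains a rational number.*

*(b) Suppose that for each $N$ there is $\varepsilon>0$ such that every $\varepsilon$-run of $\mathcal N$ satisfies $\limsup y_t-\liminf y_t\le2^{-N}$. Then $\Omega(\mathcal N)$ contains a computable number.*

By (a), continuous units alone cannot achieve Theorem 1 for a clause set with two models. For (b), apply Theorem 3 to the sets that separate a recursively inseparable pair of recursively enumerable sets. This gives a satisfiable clause set without a decidable Herbrand model. In any network whose persistent outputs encode models of this clause set, arbitrarily small noise can sustain oscillations of a fixed amplitude.

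## 9. Discussion and Future Work

One finite recurrent network suffices to generate the models of a first order clause set. It recovers from any loss of its state, and the number of atoms over which it enforces the clauses grows linearly with the number of reliable bits in its units. Up to auxiliary predicates, clause sets describe exactly the classes of interpretations that networks can maintain, and acyclic programs with injective level mappings describe exactly the single interpretations.

These are results about what is possible in principle. The construction is sequential, and it searches exhaustively at each level. Only the output converges, while the other units keep checking it. The bound in Theorem 2(i) concerns the constraints. For agreement with an actual model there is in general no computable bound, since such a bound would yield a computable model.

It remains to determine which clause sets admit recovery in polynomial time, and how few units are needed. We also do not know whether a self-stabilizing model generator can be obtained by training.

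## Appendix

**Proof of Proposition 1:** (a) Let $\gamma$ be the prefix of $\alpha$ of length $N$. Then $y-R(\gamma)$ lies in $[-\frac1{16}e_N,\frac7{16}e_N]$. The numbers $R(\gamma)$ and $R(\gamma)+\frac13e_N$ are codes that begin with $\gamma$, and one of them is within $\frac16e_N$ of $y$. All codes that do not begin with $\gamma$ lie outside $(R(\gamma)-\frac23e_N,R(\gamma)+e_N)$, so they are farther away.

(b) Prefixes of admissible strings are admissible, so the $K_n$ decrease. By König's lemma their intersection is the set of codes of solutions. The atom $A_i$ has length $O(i)$ and can be computed in space $O(i)$. To check a clause with $l$ literals, run through all $l$-tuples of atoms among $A_1,\dots,A_n$ and test whether they form a violated instance. For a covered program, match each $A_i$ with $i\le n$ against the heads. This determines bodies of length $O(n)$, whose atoms are then looked up among $A_1,\dots,A_n$.

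(c) Run the enumeration of the complement for $n$ steps. Let $K_n$ consist of the boxes of level $n$ that are not contained in any one of the open sets listed so far. These sets decrease and are decidable in linear space. They contain $S$, and each point outside $S$ is eventually removed. □

**Proof of Proposition 2:** Choose an integer $M\ge6$ such that $h_q$ and all coordinates $g_{q,i}$ of $g_q$ have absolute value at most $M/2-2$ whenever $a\in[0,1]^k$ and $\|r\|\le Q+1$. For $\psi\in\{\sigma,\theta\}$ let

$$G_\psi(q,s)=\psi\bigl(s+M(u-q)\bigr)-\theta\bigl(u-q-\tfrac12\bigr).$$

This is a difference of two hidden units. The network computes

$$r_i'=\sum_qG_\sigma(q,g_{q,i}),\qquad u'=\sum_q\Bigl(q^-G_\theta(q,1)+(q^+-q^-)\,G_\theta(q,h_q)\Bigr).$$

Let $C=4M$ and $\varepsilon\le1/C$. After one step from any state, $\|r\|\le Q+1$ and $u$ is within $\varepsilon$ of an integer $j$. In such a state, even with noise, both units in $G_\psi(q,s)$ yield 1 if $j>q$, and both yield 0 if $j<q$. For $j=q$ the difference is $\psi(s+\zeta)$ with $|\zeta|\le(M+1)\varepsilon<1$.

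If $j$ is a control state, the network therefore performs a machine step with error at most $(M+2)\varepsilon$. Otherwise its next state is within $\varepsilon$ of zero. In both cases it represents a machine configuration from time 2 on. The same calculation with $\varepsilon=0$ gives the last assertion. □

**Proof of Proposition 3:** Fix a push in the window. Just before it, put $\tilde s=\sigma(s)$. Let $\tilde s$ follow this push and the later stack operations without error, up to the matching pop. Let $h\in[0,D]$ be the height above the starting level.

As long as the pops return the right bits, the quantity $4^h|s-\tilde s|$ grows by at most $4^D\delta$ per step. Indeed, $\sigma$ does not increase distances, a push divides the old error by 4, and a pop multiplies it by at most 4. The quantity is initially at most $\delta$, so

$$|s-\tilde s|\le(2^D+1)4^D\delta\le\rho .$$

While $h\ge1$, the number $\tilde s$ lies in $[0,\frac14]$ or in $[\frac34,1]$, according to the top bit. Since $\rho+\delta<\frac14$, the next pop returns this bit. The first assertion follows by induction. For the second, apply the estimate to the push of $b_n$. □

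**Proof of Proposition 4:** (a) We use induction on $n$. By the induction hypothesis, a round on a word of length $n$ makes at most $n$ calls, each of size at most $n/2-1$. It restores $L'$ and $B$, and puts $\#$ and $n$ cells back on $L$. Let $T(n)$ bound the time and $H(n)$ the variation of the heights for calls of size at most $n$. Both are bounded for $n\le1$, and for $n\ge2$ we have

$$T(n)\le(\beta^n+1)(n+1)\bigl(T(\lfloor n/2\rfloor)+O(1)\bigr),\qquad H(n)\le H(\lfloor n/2\rfloor)+O(n).$$

Hence $T(n)=2^{O(n+1)}$ and $H(n)=O(n+1)$.

(b), (c) Follow the run from its beginning in case (b), and from the end of the first ladder in case (c). Let $\tau$ be the first moment at which line 2 is reached with a word of length at least $2N+2$ on $L$. An $N$-ladder begins at $\tau$, and by (a) it fits into an $O(N)$-window. We show that $\tau$ is reached within an $O(N)$-window.

A call of size at least $2N+2$ leads to $\tau$ at once. All earlier calls have size at most $2N+1$, and they return before $\tau$. Let $F_0$ be the activation in control when we begin, and let $F_{i+1}$ be the activation to which $F_i$ returns. Their local data are arbitrary.

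Consider the round in which $F_i$ receives control. The sizes of its successive calls increase by one in the ascent and decrease by one in the descent. So after $O(N)$ passes through the loops, either $\tau$ is reached or the round ends. In the latter case $F_i$ returns, or reaches $\tau$, or continues with a word of length at most $2N+1$. If it continues, its clock forces it to return within $\beta^{2N+1}+1$ further rounds. Thus each $F_i$, including its calls, uses $2^{O(N)}$ steps and varies the heights by $O(N)$.

We next use the following property, which also holds for a round that is entered in the middle.

> $(*)$ If a call is made or returns with a word of length $j$ on $L'$, and the current round ends, then it ends with a word of length at least $2j+2$ on $L$.

In the ascent, a further cell is pushed on $L'$, so the descent moves at least $j+1$ pairs to $L$. In the descent, one pair is moved immediately and $j$ more follow. Every symbol on $B$ is a pair of cells, so this proves $(*)$.

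If $F_i$ returns, let $m_i$ be the length of its word at that time. This is also the length at the end of its first round. By $(*)$, we have $m_{i+1}\ge2m_i+2$ whenever both are defined. Also by $(*)$, all calls made by $F_i$ have size less than $m_i/2$. Hence $F_i$ varies the heights by only $O(m_i+1)$.

If $m_i\ge2N+3$, the next call of $F_{i+1}$ has size at least $m_i-1$, and $\tau$ is reached. Therefore only $O(\log(N+1))$ activations $F_i$ occur before $\tau$. Apart from the last two, their $m_i$ are at most $2N+2$ and grow geometrically. The total variation of the heights is thus $O(N)$, and the total time is $2^{O(N)}$. This proves (b) and the first part of (c).

In case (c), $F_0$ has just completed a call of size $N$. By $(*)$, its round can only end with a word of length at least $2N+2$. By $(*)$ again, the same holds for $F_1,F_2,\dots$. If one of them executes line 9, then $\tau$ follows immediately. All other actions before $\tau$ lie in the complete calls of size at most $2N+1$. □

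**Proof of Theorem 1:** By Proposition 2 it suffices to consider $\delta$-runs of the machine with $\delta=C\varepsilon$. We omit boundedly many steps so that the run starts at the beginning of an instruction. Fix $N\ge1$, put $D=c_1N+1$, and assume

$$\rho=2\cdot8^D\delta\le\tfrac14e_{2N+1}.\tag{A1}$$

*Step 1: Windows.* Take a $D$-window that starts at the beginning of an instruction. By Proposition 3 it is an initial segment of an ideal run, whose initial stack contents are the symbols returned by the unmatched pops. Since $D>c_1N$, the longest $D$-window from a given start contains the $c_1N$-window provided by Proposition 4.

Consequently the $\delta$-run completes an $N$-ladder within $2^D$ steps. This ladder is followed by an infinite sequence of $N$-ladders. Any two consecutive ones lie in a common $D$-window and are related as in Proposition 4(c).

Fix such a window. We define *nominal values* $\bar y,\bar z\in[0,1]$, which are initially $\sigma(y)$ and $\sigma(z)$. A proposal sets $\bar z$ to $\sigma(v)$ or $0$, and an effective commit sets $\bar y:=\bar z$. Otherwise they do not change. Throughout the window, $y$ and $z$ differ from their nominal values by at most $(2^D+1)\delta\le\rho$. The nominal value of an input is the input itself.

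*Step 2: Single calls.* Consider a call of size $1\le n\le2N+1$ that lies in the window. When it spells $g$, Proposition 3 gives $v\in[g-\rho,g+e_n+\rho]$. A positive answer to a comparison therefore implies $\bar w\ge g-3\rho$, and a negative answer implies $\bar w\le g+e_n+3\rho$.

Suppose that $\bar w$ does not change while it is measured. Apply these bounds to the number selected in (J1) and to its successor, using $0\le\bar w\le1$ at the ends of the grid. We obtain $|\hat w-\bar w|\le e_n+3\rho\le2e_n$. In particular $\|\hat a-a\|\le2e_n$. Since $S_a\neq\emptyset$, the search in (J2) succeeds. We conclude:

**(F1)** After a proposal of the call, $d_n(\bar z)\le4e_n$.

**(F2)** Let $w\in\{y,z\}$, and let $\bar w$ be constant while it is measured. If $w$ is rejected, then $d_n(\bar w)>5e_n$. If it is accepted, then $d_n(\bar w)\le9e_n$.

Say that $w$ is *$n$-good* if $d_n(\bar w)\le9e_n$. Both registers are always $0$-good. If $w$ is $n$-good and $m<n$, then $d_m(\bar w)\le\frac94e_m$. This yields:

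**(F3)** If $y$ is $n$-good when a call of size $m<n$ starts, then no commit occurs in this call or its subcalls. If $z$ is also $n$-good, then no proposal occurs either.

Indeed, before the first such action the nominal values concerned are unchanged. By (F2), the call that performs the action has accepted them, which is a contradiction.

*Step 3: Ladders.* We claim:

**(F4)** At the end of an $N$-ladder, $y$ and $z$ are $N$-good. If $y$ is $N$-good at its beginning, then $y$ is $N$-good throughout.

We show by induction that both registers are $n$-good after the ladder's call of size $n$. This is clear for $n=0$. Let $n\ge1$, and let both be $(n-1)$-good when the call starts. The call's own actions preserve this, by (F1) and because a commit copies $\bar z$. Its subcalls have size less than $n-1$, so by (F3) they neither propose nor commit.

Hence the measurements of the call are undisturbed. By Proposition 3, applied to $E$ during each subcall, its permission bit is still 1 when it reaches (J3). If it accepts both registers, they are $n$-good by (F2). If it rejects only $z$, then $y$ is $n$-good by (F2), and $z$ becomes $n$-good by (F1). If it rejects $y$, both receive the proposed value. This completes the induction.

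If $y$ is $N$-good initially, then by (F3) the calls of size less than $N$ do not change $\bar y$. The last call can replace it only by its own proposal, which is $N$-good. This proves (F4).

*Step 4: Between ladders.* A call of size at most $2N+1$ that starts with both registers $N$-good keeps them $N$-good. For sizes below $N$ this is (F3). For the other sizes it follows by induction, since the call's own proposal is $N$-good by (F1) and its commit copies $\bar z$.

By (F4), both registers are $N$-good after the first ladder of our window. They remain so up to the exceptional action in Proposition 4(c). This action may be a proposal that spoils $z$, or a commit that copies the $N$-good value $\bar z$. In every case $y$ remains $N$-good. By (F4) it remains so during the second ladder.

The argument applies to each pair of consecutive ladders, so $d_N(y)\le9e_N+\rho\le10e_N$ at all times after the first ladder. Using this with $N+2$ in place of $N$ gives

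$$d_N(y)\le d_{N+2}(y)\le10e_{N+2}<e_N .$$

For a suitable $c$, the bound $\varepsilon\le2^{-cN}$ implies (A1) for $N+2$, and the first $(N+2)$-ladder ends before time $2^{cN}$. This proves (i).

*Step 5: Exact runs.* Now let $\delta=\rho=0$, so that Step 2 applies to all calls of finite size. By (i), every limit point of the output lies in $S_a$. Put $w^*=\min S_a$.

Every proposal of such a call is at most $w^*$. To see this, note that each grid number within $2e_n$ of $w^*$ passes the test in (J2). Thus the selected number satisfies $g\le w^*$. If $g=0$, the proposal is $0$. Otherwise $g-e_n$ fails the test, so $w^*-(g-e_n)>2e_n$ and $v\le g+e_n<w^*$.

Call a moment *clean* if it immediately follows an effective commit, or if it is the start of one of the runs in (iii). At a clean moment the permission bit and the register of $E$ are zero. So all activations then pending have permission 0 from that moment on. Any later effective commit is made by a call that started after the clean moment. This call has completed a round, and so it has a finite size $n$.

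No effective commit occurs earlier within this call, since that would have removed its permission. It has therefore measured a constant $y$, and (F2) gives

$$d_n(y)>5e_n\quad\text{just before the commit.}\tag{A2}$$

Moreover, the call commits its own proposal. Otherwise, consider the first proposal after its own. It is made by a smaller call nested in it. That call has accepted $z$, by (F1) and (F2), so it has rejected $y$ and goes on to (J3). Then its commit is effective, or another effective commit has removed its permission. Both cases were just excluded. Hence every effective commit after a clean moment writes a value at most $w^*$.

If a run has only finitely many effective commits, its output is eventually constant. Otherwise $y_t\le w^*$ from the second one on. All limit points lie in $S_a$, so in this case $y_t\to w^*$. This proves (ii).

From the state $(w,0,\dots,0)$ with $w\in S_a$, a first effective commit would contradict (A2). From the zero state we have $y_t\le w^*$ at all times, and hence $y_t\to w^*$. This proves (iii). □

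**Proof of Theorem 2:** Apply Theorem 1 to the presentation in Proposition 1(b). Its decision procedure and space bound are explicit, so the construction is effective. Part (i) follows from Theorem 1(i) for $N+2$ and Proposition 1(a), after enlarging $c$.

By König's lemma, for each $N$ there is $N'$ such that every admissible string of length $N'$ agrees with a solution in the first $N$ places. So (ii) follows from (i) for $N'$. Parts (iii) and (iv) follow from Theorem 1(ii) and (iii), because $I\subsetneq I'$ implies $R(I)<R(I')$. □

**Proof of Corollary 1:** The clause $C_i$ contains only atoms $A_j$ with $j\le i$. Let $K_n$ be the union of the boxes $J_\gamma\times J_\alpha$ with $\gamma,\alpha\in\{0,1\}^n$ such that $\alpha$ satisfies each $C_i$ with $\gamma_i=1$. This is a presentation. If $a$ is the code of $\Gamma$, then $S_a$ is the set of codes of the models of $\Gamma$. Apply Theorem 1, and use Proposition 1(a) in both coordinates. □

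**Proof of Proposition 5:** From time 1 on, all $1$-runs stay in a fixed cube with integer corners. Any limit point of the output of an exact run is persistent, so $\Omega(\mathcal N)\ne\emptyset$.

Divide the cube into closed cubes of side $2^{-m}$. These are the vertices of a graph $G_m$. There is an edge from $Z$ to $Z'$ if one step with noise at most $2^{-m}$ leads from some point of $Z$ to some point of $Z'$. This condition is expressed by rational linear inequalities with existential quantifiers, so $G_m$ is computable.

A $2^{-m}$-run gives a walk in $G_m$ from time 1 on. Conversely, given a closed walk, choose for each edge the starting point of a witnessing step. These points form a periodic $2^{1-m}$-run.

Let $\Omega_m$ be the closed $2^{-m}$-neighborhood of the set of first coordinates of points in cubes that lie on cycles. If $w$ is persistent, some $2^{-m}$-run visits one cube infinitely often with output within $2^{-m}$ of $w$. Hence $w\in\Omega_m$. If $w\in\Omega_m$, some periodic $2^{1-m}$-run has an output within $2^{1-m}$ of $w$. So $\Omega(\mathcal N)=\bigcap_m\Omega_m$. Each $\Omega_m$ is a computable finite union of closed rational intervals, and the claim follows. □

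**Proof of Theorem 3:** Proposition 5 shows that (a) implies (b). Assume (b), and apply Proposition 1(c) and Theorem 1 to $S=R(\mathcal X)$. Part (i) of Theorem 1 gives $\Omega(\mathcal N)\subseteq S$, and part (iii) gives the other inclusion. This proves (a).

Assume (c). An admissible string of length $n$ determines an initial segment $\gamma$ of a trace, whose length tends to infinity with $n$. By compactness, a closed rational interval misses $R(\mathcal X)$ iff, for some $n$, it misses all the resulting intervals $J_\gamma$. We can enumerate the interiors of these intervals, which proves (b).

Assume (b). There is a counter machine with oracle $X$ that halts iff $X\notin\mathcal X$. It searches for a prefix $\gamma$ of $X$ such that $J_\gamma$ lies in one of the intervals enumerated for the complement of $R(\mathcal X)$.

We describe its configurations by atoms $r_q(t_1,\dots,t_l)$ over $0$ and $s$, with one predicate for each state $q$. Take a fact for the initial configuration and an implication for each transition. A transition that queries the oracle at the counter value $Y$ has the additional premise $p(Y)$ or $\neg p(Y)$. Finally, take the clause $\neg r_{\rm halt}(Y_1,\dots,Y_l)$.

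A Herbrand model with trace $X$ contains all configurations of the computation with oracle $X$, so $X\in\mathcal X$. Conversely, for $X\in\mathcal X$ these configurations and the atoms $p(s^i(0))$ with $i\in X$ form a model. This proves (c). □

**Proof of Theorem 4:** Assume (c). The argument for (c) ⇒ (b) in Theorem 3 applies to the admissible strings of the covered program $\mathcal P$. So $\{R(X)\}$ is effectively closed, and Theorem 3 gives (a).

Assume (a). By Proposition 5 and compactness, we can compute arbitrarily short rational intervals that contain $R(X)$. By Proposition 1(a) they determine $X$. This gives (b).

Assume (b). Take a deterministic counter machine that halts on every input and accepts $X$. Let $\mathcal P$ consist of the following clauses, where $\bar Y$ lists the counters, $Z$ is the input, $T$ is a time allowance and $K$ is its unused part:

$$\begin{aligned}
p(Z)&\leftarrow r_{\rm start}(Z,0,0,Z,0,\dots,0),\\
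r_q(Z,T,0,\bar Y)&\leftarrow r_{\rm start}(Z,s(T),s(T),Z,0,\dots,0)&&\text{for each state }q,\\
r_q(Z,T,s(K),\bar t\,)&\leftarrow r_{q'}(Z,T,K,\bar t\,')&&\text{for each transition},\\
r_{\rm accept}(Z,T,s(K),\bar Y)&\leftarrow{}.
\end{aligned}$$

For the counter affected by a transition, the pair $(t_i,t_i')$ is $(Y_i,s(Y_i))$, $(s(Y_i),Y_i)$ or $(0,0)$. For the other counters it is $(Y_i,Y_i)$.

Each ground atom is the head of at most one ground instance, so it starts a unique chain of dependencies. Whenever the allowance is used up, the chain restarts the computation on input $Z$ with a larger allowance. Since the machine halts, every chain is finite. The chain of $p(s^i(0))$ ends in a fact iff $i\in X$.

Now go through the Herbrand base. For each atom, assign the next free levels to the unnumbered atoms of its chain, beginning at the end. This is an injective level mapping with respect to which $\mathcal P$ is acyclic, so (c) holds. If the same construction is applied to a machine that diverges on some input, it yields an infinite chain, and the program is not acyclic. This proves the undecidability statement made after the theorem.

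For the last assertion, suppose that an algorithm computes the first $n$ bits of $X$ in space $O(f(n))$. Let $\nu(m)$ be the largest $n\le m$ such that it uses at most $m$ cells on all arguments $1,\dots,n$. Let $K_m$ be the union of the $J_\alpha$ with $\alpha\in\{0,1\}^m$ that agree with $X$ in the first $\nu(m)$ places. This is a presentation. For a large integer $c'$ and $m=c'f(n)$, we have $\nu(m)\ge n$ and $m\ge n+2$. Theorem 1(i) and Proposition 1(a) give the required network.

Conversely, simulate the given network from the zero state, rounding each state to multiples of $2^{-cf(n)}$. This is a deterministic $2^{-cf(n)}$-run with $2^{O(f(n))}$ possible states. After that many steps it has entered its cycle, on which all outputs must be correct. The simulation and the decoding need space $O(f(n))$. □

**Proof of Proposition 6:** (a) The set of outputs of all exact runs at time $t$ is a continuous image of $\mathbb R^d$, and hence an interval. By (iii) it contains $S_a$. So any $w$ between two points of $S_a$ is a possible output at every time. By (i), $d_N(w)\le4^{-N}$ for all $N$, which implies $w\in S_a$.

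A network of ramp units maps a cube continuously into itself, so it has a fixed point by Brouwer's theorem. If the weights are rational, its fixed points form a finite union of rational polyhedra. Thus there is a rational fixed point, and by (i) its output lies in $S_a$.

(b) We use the graphs $G_m$ from the proof of Proposition 5. Every vertex has an outgoing edge. Choose a strongly connected component $H_0$ of $G_0$ that no edge leaves. Given $H_m$, no edge of $G_{m+1}$ leaves the set of subcubes of its cubes. Within this set we can therefore compute a component $H_{m+1}$ that no edge leaves.

The first coordinates of the points in the cubes of $H_m$ form a decreasing sequence of nonempty compact sets $Y_m\subseteq\Omega_m$. A closed walk through all of $H_m$ gives a periodic $2^{1-m}$-run. By the hypothesis, the diameters of the $Y_m$ tend to zero. Their common point lies in $\Omega(\mathcal N)$. It can be computed to any accuracy by constructing the $Y_m$ until the diameter is small enough. □
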